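\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cso}{c_{\mathrm{pm}}^{\mathrm{so}}}
\newcommand{\cuso}{c_{\mathrm{pm}}^{\mathrm{uso}}}
\newcommand{\ccm}{c_{\mathrm{cm}}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A short proof of the optimal control limit for imperfect maintenance at scheduled and unscheduled opportunities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An asset passes through two operational states, with exponential sojourn times, before it fails. Preventive maintenance succeeds with a given probability. It can be attempted on a fixed periodic schedule and, at a higher price, at the epochs of a Poisson process. Drent, Kapodistria and Resing (2019) showed that the average cost is minimized by a control limit on the time left until the next scheduled opportunity, and they gave an equation for that limit.

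We give a short, self-contained proof of their theorem. After a bounded change in the bookkeeping of costs, the two states are equally expensive, so that every decision can be taken myopically. The required change is explicit, and the control limit is found by translating one concave function. The proof needs neither discounting nor an existence theorem for the Bellman equations, and it gives optimality among all history-dependent randomized policies. It also corrects a sign in the original statement and specifies which root of the control limit equation must be taken.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Equipment such as an offshore wind turbine can be serviced only when a crew is on site. Some visits are planned long in advance. Others happen by chance, because a neighbouring turbine has broken down. A repair during either type of visit costs less than a failure, but it may leave the defect in place. An operator who has detected a defect therefore has two questions to answer:
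\begin{enumerate}[label=(\roman*)]
\item Is a repair that may not succeed worth its price at a planned visit?
\item How far away must the next planned visit be to justify a more expensive repair at an unplanned one?
\end{enumerate}
\citet[Theorem 1]{DKR} answer both questions for a Markovian model with two operational states. Their proof has three stages. A vanishing discount argument shows that the Bellman equations of a semi-Markov decision process have a solution. These six equations are then expressed through two auxiliary functions. Finally, the difference of the two functions is determined in four cases, by continuing local solutions and excluding the alternatives by contradiction.

\paragraph{Main contributions}\mbox{}\\
(1) We prove the theorem in two short steps. One computation of an expected cost reduces the problem to exhibiting a solution of a scalar differential equation with a boundary condition. We then write down such a solution. The existence of an optimal stationary policy is a by-product, and the only result we quote is the compensation formula for the Poisson process. (2) We make the statement precise: one sign in the printed condition for using unscheduled opportunities must be reversed, and the equation for the control limit can have spurious roots. (3) We obtain, in a few more lines, the optimal policy when scheduled maintenance is not the cheaper type. That result is stated by \citet{DKR} with its proof omitted.

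\paragraph{Outline of this paper}\mbox{}\\
Section \ref{sec:review} discusses earlier work and Section \ref{sec:model} defines the model. The results are stated in Section \ref{sec:policy} and compared with earlier numerical values in Section \ref{sec:num}. Section \ref{sec:conclusion} concludes. Appendices \ref{app:A} and \ref{app:B} contain the entire proof of the main theorem, and Appendix \ref{app:C} treats the other ordering of the costs.

\section{Literature review}
\label{sec:review}
The model combines the delay time concept of \citet{Christer}, in which a defect precedes every failure, with the imperfect repairs of \citet{Nakagawa}, which either renew the asset or have no effect. For a survey of maintenance optimization, see \citet{JS}.

The closest works are \citet{KKR}, who treat perfect repairs, and \citet{DKR}, who extend that analysis to imperfect repairs. We know of no other proof of the theorem, and all our comparisons refer to the arXiv versions of these two papers. The idea of studying the difference between the values of the two states is theirs. Our function $D$ corresponds to their $F_1-F_2$, and the linear pieces of Equations \eqref{eq:ode} and \eqref{eq:bc} below occur in their proofs as consequences of the Bellman equations.

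Verifying a candidate policy by a martingale argument is a classical technique for jump processes; see \citet{BV} and \citet{Bremaud}, and \citet{GR} for the average criterion. \citet{LS} use it for the average cost control of a diffusion at Poisson intervention times. Our Appendix \ref{app:A} is an argument of this type.

In contrast to \citet{KKR} and \citet{DKR}, we use the equations for $D$ as a \emph{sufficient} condition for optimality. We therefore never construct a value function, and we need not rule out other shapes of $D$. Moreover, a single family of translates covers the situations in which the control limit lies before, inside or after the period.

\section{Model description}
\label{sec:model}
The asset is either perfect (state $2$) or satisfactory (state $1$), and its state is observed. It moves from state $2$ to state $1$ at rate $\mu_2$. In state $1$ it fails at rate $\mu_1$, whereupon it returns at once to state $2$ at cost $\ccm$. Scheduled opportunities (SOs) occur every $\tau$ time units and are never deferred. Unscheduled opportunities (USOs) form a Poisson process of rate $\lambda$. Preventive maintenance (PM) costs $\cso$ at an SO and $\cuso$ at a USO. It puts the asset in state $2$ with probability $p\in(0,1]$ and changes nothing with probability $q=1-p$. The rates, the costs and $\tau$ are positive. The initial state and the time of the first SO, in $(0,\tau]$, are arbitrary.

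We realize the model with four independent Poisson processes, of rates $\mu_2$, $\mu_1$, $\lambda p$ and $\lambda q$, and an independent $p$-coin tossed at each SO. The first two processes trigger deterioration and failure when the asset is in the relevant state. The last two mark the USOs at which PM would succeed and would not succeed. The initial state and any randomization used by the operator are independent of these and belong to the history at time $0$.

Let $X_t$ be the right-continuous indicator of state $1$, and let $C_t$ be the cost incurred in $(0,t]$. The \emph{residual time} $r_t\in(0,\tau]$ is the time from $t$ to the first SO strictly after $t$. A \emph{policy} is a predictable process $A_t\in\{0,1\}$, where $A_t=1$ means that PM is performed if an opportunity occurs at time $t$. This includes all history-dependent randomized policies.

Throughout, we write $y^+=\max\{y,0\}$ and
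\[
a=\mu_1+\mu_2,\qquad b=a+\lambda p,\qquad s=\frac{\cso}{p},\qquad u=\frac{\cuso}{p},\qquad \Delta=\cuso-\cso,
\]
\[
m=\frac{\mu_1\ccm}{a},\qquad M=\frac{\mu_1\ccm+\lambda\cuso}{b}=u+\frac ab\,(m-u).
\]
Thus $s$ and $u$ are the prices per successful repair at an SO and at a USO.

\section{Optimal policy}
\label{sec:policy}
We first determine an optimal policy and then record its cost.

\subsection{Average cost criterion}
Let $T_n$ be the time of the $n$-th event after time $0$, an event being an SO, a USO, a deterioration or a failure. We call a policy \emph{optimal} if, among all policies, it minimizes both
\[
\limsup_{T\to\infty}\frac{\E[C_T]}{T}\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\E[C_{T_n}]}{\E[T_n]}.
\]
Note that $T_n\le n\tau$, and that $\E[T_n]\to\infty$ by monotone convergence. The second quantity is the ratio-average cost of \citet{DKR}. They sum the costs of events $0,\dots,n-1$ instead of $1,\dots,n$, which changes the numerator by a bounded amount.

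\begin{proposition}\label{prop:ver}
Suppose that $D\in C^1[0,\tau]$ satisfies
\begin{align}
D'(r)&=a\bigl(m-D(r)\bigr)-\lambda p\bigl(D(r)-u\bigr)^+,\qquad r\in[0,\tau],\label{eq:ode}\\
D(\tau)-D(0)&=p\bigl(D(\tau)-s\bigr)^+.\label{eq:bc}
\end{align}
Call a policy \emph{greedy} if it never performs PM in state $2$ and acts as follows in state $1$. At an SO it performs PM if $D(\tau)>s$, and not if $D(\tau)<s$. At a USO with residual time $r$ it performs PM if $D(r)>u$, and not if $D(r)<u$. Ties may be broken in any way.

Then every greedy policy is optimal, and its average cost is $g=\frac{\mu_2}{\tau}\int_0^\tau D(r)\dd r$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

The idea is to carry a defect on the books as a liability of size $D(r)$. Equations \eqref{eq:ode} and \eqref{eq:bc} say that, under greedy decisions, costs plus liability grow at the mean rate $\mu_2D(r)$ in \emph{both} states. Nothing can then be gained later by influencing the state, so a repair should be made when the liability it is expected to remove exceeds its cost. Solving the two equations gives the main theorem.

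\begin{theorem}\label{thm:main}
Let $\cso<\cuso$ and $p\in(0,1]$. The following deterministic stationary policy is optimal.
\begin{enumerate}[label=(\alph*)]
\item In state $2$, never perform PM.
\item In state $1$, perform PM at an SO if and only if $\mu_1\ccm>(\mu_1+\mu_2)\,\cso/p$.
\item In state $1$, perform no PM at USOs unless
\begin{equation}\label{eq:cond}
\mu_1\ccm>(\mu_1+\mu_2)\left(\frac{\cuso}{p}+\frac{\cuso-\cso}{e^{(\mu_1+\mu_2)\tau}-1}\right).
\end{equation}
If \eqref{eq:cond} holds, perform PM at exactly those USOs whose residual time lies in $[\hat t,\tau)$. Here $\hat t=\max\{0,t^*\}$, and $t^*$ is the unique root in $(-\infty,\tau)$ of
\begin{equation}\label{eq:root}
(m-u)\,G(t^*)=\Delta,\qquad\text{where}\quad G(t)=e^{at}-1+\frac{qa}{b}\left(1-e^{-b(\tau-t)}\right).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\paragraph{Relation to the original statement}\mbox{}\\
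In our notation, Equation (1) of \citet{DKR} is
\[
u=M+\left(\frac{m-\cso-(m-u)e^{at^*}}{q}-M\right)e^{b(\tau-t^*)}.
\]
Subtract $M$, multiply by $qe^{-b(\tau-t^*)}$, and use $M=u+(m-u)a/b$ and $m-qu=(m-u)+\cuso$. The result is \eqref{eq:root}, so the two equations are equivalent for $0<p<1$. Equation \eqref{eq:root} also covers $p=1$. (For $p=0$, PM has no effect and doing nothing is trivially optimal.)

The original statement differs from Theorem \ref{thm:main} in two respects. It has a minus sign between the two fractions in \eqref{eq:cond}, and it sets $\hat t=\min\{\tau,\max\{0,t^*\}\}$ without saying which root is meant. The sign is an algebraic slip: Case (ii) of the original proof requires
\[
\frac{(e^{a\tau}-1)m+\cso}{e^{a\tau}-q}<u,\qquad\text{which is equivalent to}\qquad m<u+\frac{\Delta}{e^{a\tau}-1}.
\]
The printed policy coincides with that of Theorem \ref{thm:main} for all parameter values, provided that one takes the root below $\tau$ when \eqref{eq:cond} holds and puts $\hat t=\tau$ otherwise.

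Some such convention is necessary. If $m=u$, then the printed condition holds but \eqref{eq:root} has no root. A root may also give the wrong policy. Take $\mu_1=\mu_2=p=\frac12$, $\lambda=2$, $\tau=\frac14$ and $(\cso,\cuso,\ccm)=(1,2,4)$, so that $m=s=2$ and $u=4$. The printed condition holds, and \eqref{eq:root} reads $G(t^*)=-\frac12$. This has a negative root, because $G(-\infty)=-\frac34$ and $G(0)>0$. With that root, a defect is repaired at every USO and at no SO, at average cost $(\mu_1\ccm+\lambda\cuso)\mu_2/b=\frac32$. Never performing PM costs only $\mu_1\ccm\,\mu_2/a=1$.

\medskip
Proposition \ref{prop:ver} does not depend on which opportunity is cheaper. It therefore also yields the next result, which combines Proposition 2 and Theorem 2 of \citet{DKR}.

\begin{theorem}\label{thm:other}
Let $\cso\ge\cuso$ and $p\in(0,1]$. The following policy is optimal. In state $2$, never perform PM. In state $1$, perform PM at a USO if and only if $\mu_1\ccm>(\mu_1+\mu_2)\,\cuso/p$, and at an SO if and only if $\mu_1\ccm>(\mu_1+\mu_2)\,\cso/p+\lambda(\cso-\cuso)$.
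\end{theorem}
\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

\subsection{Long-run rate of cost per time unit}
The minimal cost follows from Proposition \ref{prop:ver} by integrating the function $D$ of Appendix \ref{app:B} or \ref{app:C}. Put $(k,L)=(a,m)$ if the policy above uses no USO, and $(k,L)=(b,M)$ if it uses every USO in state $1$. In both situations $D(r)=L-Ke^{-kr}$ with $K=p(L-s)^+/(1-qe^{-k\tau})$, so that
\begin{equation}\label{eq:g1}
g=\mu_2\left(L-\frac{p(L-s)^+}{1-qe^{-k\tau}}\cdot\frac{1-e^{-k\tau}}{k\tau}\right).
\end{equation}
In the remaining situation, $0<\hat t<\tau$, the function $D$ is given by \eqref{eq:D} with $\theta=\hat t$, and
\begin{equation}\label{eq:g2}
g=\mu_2u+\frac{\mu_2(m-u)}{\tau}\left[\hat t-\frac{e^{a\hat t}-1}{a}+\frac ab\left(\tau-\hat t-\frac{1-e^{-b(\tau-\hat t)}}{b}\right)\right].
\end{equation}

\section{Numerical results}
\label{sec:num}
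The comparisons in this section are not used in the proofs. Two examples of \citet{DKR} have $\mu_1=\mu_2=0.31$, $\lambda=4$ and $\tau=1$. In their wind turbine example, $(\cso,\cuso,\ccm)=(1000,2000,300000)$ and $p=0.6$. Here $\hat t=0$, and \eqref{eq:g1} gives $g\approx8469$, as in their Table 2. In their lithography example the costs are $(26500,28800,75500)$. Condition \eqref{eq:cond} then holds for $p$ above approximately $0.821$, close to the switching point of about $0.83$ that they observe. With the minus sign the boundary would be $0.712$.

For $p=1$, Equation \eqref{eq:root} gives $t^*=a^{-1}\ln\frac{m-s}{m-u}$, which is the formula of \citet{KKR}. In the two examples it equals $0.011$ and $0.369$, whereas \citet{DKR} report the approximate values $0.08$ and $0.39$. Finally, for $p=\mu_1=\lambda=1$, $\mu_2=0.4$, $\tau=2$ and costs $(4000,10000,15000)$, we find $\hat t\approx1.60$, and \eqref{eq:g2} gives $g\approx3383.38$, as in Table 1 of \citet{KKR}.

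\section{Conclusion}
\label{sec:conclusion}
The optimal control limit follows from one cost identity and one explicit solution of a scalar equation. Two features of the model make this possible. With two operational states, a single function suffices to equalize their costs. With constant rates and prices, the equation for that function is autonomous, so that its solutions can be translated. Models with more states, or with a schedule that is deferred after a repair, are not covered by the argument given here.

\appendix
\section{Proof of Proposition \ref{prop:ver}}
\label{app:A}
We use the compensation formula \citep[Chapter II]{Bremaud}: if $N$ is a Poisson process of rate $\nu$ with respect to the filtration, $f$ is bounded and predictable, and $S$ is a bounded stopping time, then $\E\int_{(0,S]}f_t\dd N_t=\nu\,\E\int_0^Sf_t\dd t$.

\begin{proof}
Fix any policy, and put
\[
d_t=D(r_t),\qquad Z_t=C_t+d_tX_t,\qquad \ell(y,A)=y^+-Ay.
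\]
For $A\in\{0,1\}$ we have $\ell(y,A)\ge0$, with equality if $A=1$ and $y\ge0$, or if $A=0$ and $y\le0$. Abbreviate $X=X_{t-}$, $A=A_t$ and $d=d_t$, and note that $X(d-c)^+=(dX-c)^+$ for $c>0$.

Between SOs, $r_t$ decreases at unit speed. Adding the slope of $Z$ to the rate times the mean size of each type of jump, we find that $Z$ has drift
\[
-XD'(r_t)+\underbrace{\mu_2(1-X)d}_{\text{deterioration}}+\underbrace{\mu_1X(\ccm-d)}_{\text{failure}}+\underbrace{\lambda A(\cuso-pdX)}_{\text{USO}}
\;\overset{\eqref{eq:ode}}{=}\;\mu_2d+\lambda p\,\ell(dX-u,A).
\]
At an SO, $d_t$ jumps from $D(0)$ to $d=D(\tau)$. Given the history before the coin is tossed, the mean jump of $Z$ is
\[
X\bigl(D(\tau)-D(0)\bigr)+A(\cso-pdX)\;\overset{\eqref{eq:bc}}{=}\;p\,\ell(dX-s,A).
\]
Let $S$ be a bounded stopping time. The event $\{t\le S\}$ is determined before time $t$, so the last two displays and the compensation formula give
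\[
\E[Z_S-Z_0]=\E\Biggl[\mu_2\int_0^Sd_t\dd t+\lambda p\int_0^S\ell(d_tX_{t-}-u,A_t)\dd t+p\sum_{\text{SOs }t\in(0,S]}\ell(d_tX_{t-}-s,A_t)\Biggr].
\]
The terms containing $\ell$ are nonnegative for every policy, and they vanish for a greedy policy. Furthermore, $|Z_t-C_t|\le\max|D|$ for all $t$. Since $\mu_2d_t$ is $\tau$-periodic with mean $g$, the first term in the brackets differs from $gS$ by at most $2\mu_2\tau\max|D|$. Hence, with $B=2(1+\mu_2\tau)\max|D|$,
\[
\E[C_S]\ge g\,\E[S]-B\quad\text{for every policy},\qquad \E[C_S]\le g\,\E[S]+B\quad\text{for a greedy policy}.
\]
Take $S=T$ or $S=T_n$, divide by $\E[S]$, and let $T$ or $n$ tend to infinity.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:B}
\begin{proof}
We exhibit a solution of \eqref{eq:ode} and \eqref{eq:bc} for which the stated policy is greedy. We have $s<u$, the condition in (b) reads $m>s$, and \eqref{eq:cond} reads $(m-u)(e^{a\tau}-1)>\Delta$. Observe that if $D$ is strictly increasing and
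\begin{equation}\label{eq:lin}
D(0)=qD(\tau)+ps,
\end{equation}
then $p(D(\tau)-s)=D(\tau)-D(0)>0$. In that event \eqref{eq:bc} holds and PM at SOs is greedy in state $1$.

\begin{description}
\item[Case (i): $m\le u$.] If $m\le s$, take $D\equiv m$. Then \eqref{eq:bc} holds and skipping the SOs is greedy. If $m>s$, take
\[
D(r)=m-\frac{p(m-s)}{1-qe^{-a\tau}}\,e^{-ar},
\]
which is strictly increasing and satisfies \eqref{eq:lin}. Either way, $D'=a(m-D)$ and $D\le u$. So \eqref{eq:ode} holds and skipping all USOs is greedy. This is the stated policy, as \eqref{eq:cond} fails.

\item[Case (ii): $m>u$.] Define
\[
\phi(x)=\begin{cases}1-e^{-ax},&x\le0,\\[2pt] \frac ab\,(1-e^{-bx}),&x\ge0.\end{cases}
\]
The derivative $\phi'$ is continuous, positive and decreasing, and $\phi'=a(1-\phi)-\lambda p\,\phi^+$. Therefore, for every real $\theta$,
\begin{equation}\label{eq:D}
D(r)=u+(m-u)\,\phi(r-\theta)
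\end{equation}
is a strictly increasing solution of \eqref{eq:ode}, and $D(r)-u$ has the sign of $r-\theta$. For this function, \eqref{eq:lin} becomes
\begin{equation}\label{eq:H}
(m-u)H(\theta)=\Delta,\qquad\text{where}\quad H(\theta)=q\phi(\tau-\theta)-\phi(-\theta).
\end{equation}
Now $H'(\theta)=\phi'(-\theta)-q\phi'(\tau-\theta)\ge p\phi'(-\theta)$, which is positive everywhere and at least $pa$ for $\theta\ge0$. So $H$ increases strictly from $H(-\infty)=-pa/b$ to $+\infty$, and \eqref{eq:H} has a root $\theta$. With this $\theta$, it is greedy in state $1$ to perform PM at all SOs and at exactly those USOs with $r\ge\theta$.

It remains to express this rule in the form (c). On $[0,\tau]$ we have $H=G$, and $G(\tau)=e^{a\tau}-1$. Hence $\theta<\tau$ if and only if \eqref{eq:cond} holds; otherwise no USO is used. Suppose that \eqref{eq:cond} holds. For $t\le\tau$ we have $b(t-\tau)\le a(t-\tau)<at$, so $G'(t)=a(e^{at}-qe^{b(t-\tau)})>0$. Also $G(-\infty)=qa/b-1<0$. Thus \eqref{eq:root} has exactly one root $t^*<\tau$, and for $r\in[0,\tau)$,
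\[
r\ge\theta\iff(m-u)G(r)\ge\Delta\iff r\ge t^*.\qedhere
\]
\end{description}
\end{proof}

\section{Proof of Theorem \ref{thm:other}}
\label{app:C}
\begin{proof}
Now $s\ge u$, and the two conditions of the theorem read $m>u$ and $M>s$. If $m\le u$, then $M\le u\le s$, and we take $D\equiv m$. If $m>u$, then $M>u$, and for functions $D\ge u$ Equation \eqref{eq:ode} reads $D'=b(M-D)$. For $M\le s$ we take $D\equiv M$. For $M>s$ we take
\[
D(r)=M-\frac{p(M-s)}{1-qe^{-b\tau}}\,e^{-br}.
\]
This function is strictly increasing and satisfies \eqref{eq:lin}, so $D(\tau)>s$ and $D\ge D(0)\ge s\ge u$. In each case \eqref{eq:ode} and \eqref{eq:bc} hold and the stated policy is greedy, so Proposition \ref{prop:ver} applies.
\end{proof}

\end{document}
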